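\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pe}{\mathbb{P}_{\mathrm e}}

\title{On the Optimality of Pulse Codes for a Discrete Poisson Channel with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study codes of smallest error probability for a discrete Poisson channel with memory $K$, dark noise $d>0$ and a total-power constraint $P$ on each codeword. Ahmadypour and Gohari found an optimal code for two equiprobable messages when the blocklength $N$ exceeds $K$, and left the case $N\le K$ open. We extend their theorem in two directions. First, for any number $M$ of messages, any positive prior and all $P$ and $d$, pulse-position modulation with guard intervals is optimal when $N\ge (M-1)K+1$, and we determine all optimal codes. Second, for two equiprobable messages and any $N$, each codeword of an optimal code is either zero or a single pulse of power $P$, provided that $P\ge C\log(C/d)$. The constant $C$ depends only on $N$ and the channel coefficients, and the logarithmic order of this condition cannot be improved in general. We also give a one-parameter reduction of the one-bit problem, valid for all $P$ and $d$, when $N=2$ or the channel coefficients are symmetric and log-concave. For memoryless channels with an additional peak-power constraint $A$, we find an optimal code at all powers when $N\ge M\lceil P/A\rceil$.
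\end{abstract}

\section{Introduction}

Receivers in optical and molecular communication count particles, and a particle released in one time slot may be counted in a later one. The discrete Poisson channel with memory models both effects. When a few messages are sent in a few slots, the relevant measure of a code is its exact error probability. Codes that minimize it are known only in special cases, such as the very small codes for binary channels in \cite{CLM}.

Ahmadypour and Gohari \cite{AG} considered this problem for two equiprobable messages. Their main theorem states that, under a total-power constraint, two pulses $K$ slots apart form an optimal code whenever $N\ge K+1$. For $N\le K$ they treated $N=K=2$, observed numerically that sending nothing can be better than sending a second pulse, and left the general case open. For memoryless channels with both peak-power and total-power constraints, they found an optimal code at sufficiently high power.

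The choice of $M$ signals for a photon counter in background noise goes back to Karp and Gagliardi \cite{KG}, who demonstrated advantages of pulse-position modulation. The closest exact result that we know for general $M$ is due to Li \cite[Theorem 7]{Li}. It shows that disjoint supports are optimal for equiprobable messages when every signal multiplies the background intensity by one fixed factor on a set of fixed measure. In our problem the codewords may have arbitrary and different shapes, and the channel has memory. The Gaussian counterpart is the weak simplex conjecture. Mulgund \cite{Mul} recently proved it by comparing a maximum of dependent scores with a maximum of independent ones. Our first proof also makes such a comparison, which here comes from the Harris inequality.

Short blocks are harder, because the responses to any two pulses overlap and the best code depends on $P$ and $d$. Large-deviation and Gaussian approximations locate an optimal code only approximately. We obtain the exact code by also estimating the gradient of the error probability. When the power is much larger than the noise, we do this with explicit injections between sets of output sequences.

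Our contributions are the following.
\begin{enumerate}
\item For any $M$, prior, $P$ and $d$, we give a lower bound on the error probability and find all cases of equality. The bound is attained when $N\ge(M-1)K+1$ (Theorem~\ref{t1}).
\item For two equiprobable messages and short blocks, only $N$ explicit codes, up to shifts and relabeling, can be optimal when $P\ge C\log(C/d)$ (Theorem~\ref{t2}). This conclusion can fail when $P\sim\log(1/d)$ (Theorem~\ref{t3}).
\item For two equiprobable messages and all $P$ and $d$, the problem reduces to the choice of one amplitude if $N=2$ or the channel coefficients are symmetric and log-concave (Theorem~\ref{t4}).
\item For memoryless channels with both constraints and $N\ge M\lceil P/A\rceil$, we give an optimal code without a high-power assumption (Theorem~\ref{t5}).
\end{enumerate}

Section~\ref{sec:model} fixes the model, Section~\ref{sec:results} states the results and Section~\ref{sec:proofs} proves them. Two lemmas are deferred to the appendices.

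\section{Problem Formulation}\label{sec:model}

We use the model of \cite{AG} with an arbitrary number of messages. For a nonnegative vector $x$, $|x|$ is the sum of its entries. The Euclidean norm is $\|\cdot\|$, the unit vectors are $e_0,e_1,\dots$, and logarithms are natural.

\textbf{Channel Model:} The channel coefficients $\pi=(\pi_0,\dots,\pi_{K-1})$ are nonnegative, with $\pi_0,\pi_{K-1}>0$. We set $\pi_i=0$ for all other $i$. By rescaling the input we may assume $|\pi|=1$. An input $x\in[0,\infty)^N$ has the response $\lambda=x*\pi$, of length $n=N+K-1$. The outputs $Y_0,\dots,Y_{n-1}$ are independent, with
\[
Y_i\sim\mathsf{Poisson}(d+\lambda_i),\qquad d>0 .
\]
We write $W_\lambda$ for their joint law and $\E_\lambda$ for the expectation under it. The likelihood ratio with respect to noise alone is
\begin{equation}\label{eq:L}
L_\lambda(y)=\frac{W_\lambda(y)}{W_0(y)}=e^{-|\lambda|}\prod_i\Big(1+\frac{\lambda_i}{d}\Big)^{y_i}.
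\end{equation}
Let $r(k)=\sum_i\pi_i\pi_{i+k}$. The responses to $e_j$ and $e_{j'}$ have disjoint supports exactly when $r(j-j')=0$.

\textbf{Transmitter Model:} There are $M\ge2$ messages, with prior probabilities $w_1,\dots,w_M>0$. A code is a list $x_1,\dots,x_M$ of inputs satisfying the total-power constraint $|x_m|\le P$, where $P>0$. We call $Pe_j$ a \emph{full pulse}. A peak-power constraint $x_{mj}\le A$ is imposed only in Theorem~\ref{t5}.

\textbf{Receiver Model:} The receiver uses the maximum a posteriori rule, so the error probability is
\begin{equation}\label{eq:Pe}
\Pe=1-\E_0\Big[\max_m w_mL_{x_m*\pi}(Y)\Big].
\end{equation}
A code is \emph{optimal} if it minimizes $\Pe$. Optimal codes exist by continuity and compactness.

\section{Main Results}\label{sec:results}

\subsection{Total-power constraint: any number of messages}

For a nonnegative vector $\kappa$, let $\xi_1,\dots,\xi_M$ be independent copies of $L_\kappa(Y)$ with $Y\sim W_0$, and put
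\[
\mathcal E(\kappa)=1-\E\Big[\max_m w_m\xi_m\Big].
\]
This number does not change if $\kappa$ is permuted or padded with zeros.

\begin{theorem}\label{t1}
For all $M$, $w$, $N$, $\pi$, $P$ and $d$ as above, every code satisfies $\Pe\ge\mathcal E(P\pi)$. Equality holds if and only if the codewords are full pulses $x_m=Pe_{j_m}$ with $r(j_m-j_{m'})=0$ for all $m\ne m'$. In particular, if $N\ge(M-1)K+1$, these are exactly the optimal codes, and
\[
x_m=Pe_{(m-1)K},\qquad m=1,\dots,M,
\]
is one of them.
\end{theorem}

The optimality of this last code for $M=2$ and $w_1=w_2$ is \cite[Theorem 1]{AG}. If all $K$ coefficients are positive, the bound is attained only when $N\ge(M-1)K+1$. For $K=1$ and $N\ge M$, the theorem says that pulse-position modulation is optimal at every power and noise level, and that it is unique up to the choice of slots.

\subsection{Total-power constraint: one bit in a short block}

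In this subsection $M=2$ and $w_1=w_2=1/2$. If $r(k)=0$ for some $1\le k\le N-1$, then Theorem~\ref{t1} gives all optimal codes. The remaining case is
\begin{equation}\label{eq:short}
r(k)>0\qquad\text{for } 0\le k\le N-1 .
\end{equation}
When all $K$ coefficients are positive, \eqref{eq:short} is the condition $N\le K$.

An \emph{on/off code} consists of a full pulse and the zero word. A \emph{two-pulse code of lag $k$}, where $1\le k\le N-1$, consists of two full pulses $k$ slots apart. Shifts and relabeling do not affect the error probability, and up to these operations there are $N$ such codes.

\begin{theorem}\label{t2}
Assume \eqref{eq:short}. There is a constant $C$, depending only on $\pi$ and $N$, such that the following hold whenever
\begin{equation}\label{eq:log}
P\ge C\log(C/d).
\end{equation}
\begin{enumerate}
\item[(a)] Every optimal code is an on/off code or a two-pulse code.
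\item[(b)] If also $P\ge Cd$, the optimal codes are exactly the on/off codes.
\item[(c)] If also $d\ge C(1+P)$, every optimal code maximizes $\|(x_1-x_2)*\pi\|$ among all codes.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:log} holds for every $P$ when $d\ge C$, and for all large $P$ when $d$ is fixed. The proof uses compactness and does not give a numerical value of $C$.

The squared distance in (c) is $P^2r(0)$ for an on/off code and $2P^2(r(0)-r(k))$ for lag $k$. For $N\ge2$, let $r_*=\min_{1\le k\le N-1}r(k)$. In the range of (c), the optimal codes are therefore on/off if $r_*>r(0)/2$. If $r_*<r(0)/2$, they are two-pulse codes with $r(k)=r_*$.

One might expect (a) to hold for all $P$ and $d$, or at least for large $P$ uniformly in $d$. Both statements are false.

\begin{theorem}\label{t3}
Let $N=K=3$, $\pi=(0.1,0.8,0.1)$ and $d=Pe^{-P}/2$. For all large $P$, the code
\[
\begin{pmatrix}x_1\\x_2\end{pmatrix}=\begin{pmatrix}P&0&0\\0&0&10d\end{pmatrix}
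\]
has a strictly smaller error probability than every on/off code and every two-pulse code.
\end{theorem}

Here $P/\log(1/d)\to1$. So the right side of \eqref{eq:log} cannot in general be replaced by a function that is $o(\log(1/d))$ as $d\to0$. If an intermediate amplitude is allowed, two classes of problems can be treated without \eqref{eq:log}.

\begin{theorem}\label{t4}
Let $N\ge2$. Assume either that $N=2$, or that $\pi_0,\dots,\pi_{K-1}$ are positive and satisfy $\pi_i=\pi_{K-1-i}$ and $\pi_i^2\ge\pi_{i-1}\pi_{i+1}$. Then for all $P,d>0$ there is an optimal code
\[
(x_1,x_2)=(P_1e_0,\;P_2e_{N-1})\qquad\text{with }\max(P_1,P_2)=P .
\]
\end{theorem}

For $N=K=2$, a reduction of this kind is given in \cite{AG}. The channel of Theorem~\ref{t3} is symmetric and log-concave, so the smaller amplitude may have to lie strictly between $0$ and $P$.

\subsection{Both peak-power and total-power constraints}

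\begin{theorem}\label{t5}
Let $K=1$, and let $M$, $w$ and $A,P,d>0$ be arbitrary. Put $n_0=\lceil P/A\rceil$, and let $\kappa=(A,\dots,A,P-(n_0-1)A)$ have length $n_0$. If $N\ge Mn_0$, then $M$ copies of $\kappa$ placed on disjoint sets of slots form an optimal code under the two constraints. Its error probability is $\mathcal E(\kappa)$.
\end{theorem}

For two equiprobable messages and $N\ge2n_0$, this removes the assumption of large $A$ from the corresponding theorem of \cite{AG}.

\section{Proofs}\label{sec:proofs}

\subsection{Tools}

We use four standard facts.

\emph{Routing} \cite{King}. Let $S$ be a nonnegative matrix with column sums at most one, and let $c$ be a nonnegative vector. Independently move each particle counted in slot $j$ to slot $i$ with probability $S_{ij}$, and delete it with the remaining probability. Then add an independent $\mathsf{Poisson}(c_i)$ count to each slot $i$. This turns independent Poisson counts with mean vector $\alpha$ into independent Poisson counts with mean vector $S\alpha+c$. A receiver can perform this operation itself, so it cannot lower the error probability.

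\emph{Harris inequality} \cite{Har,EPW}. If $Y$ has independent coordinates and $f_1,\dots,f_M$ are bounded, nonnegative and coordinatewise nonincreasing, then $\E\prod_mf_m(Y)\ge\prod_m\E f_m(Y)$.

\emph{Weak majorization} \cite[Ch.~2]{MOA}. Let $\lambda,\kappa\in[0,\infty)^n$. Suppose that, for each $k$, the sum of the $k$ largest entries of $\lambda$ is at most that of $\kappa$. Then $\lambda=S\kappa$ for a doubly substochastic $S$, that is, a nonnegative matrix whose row and column sums are at most one.

\emph{Blackwell's theorem for two hypotheses} \cite{Bla}. Let $\alpha,\beta,\alpha',\beta'$ be positive vectors with $|\alpha|=|\alpha'|$ and $|\beta|=|\beta'|$. If
\begin{equation}\label{eq:Bl}
\sum_i(\alpha_i-t\beta_i)^+\le\sum_i(\alpha'_i-t\beta'_i)^+\qquad\text{for all }t>0,
\end{equation}
then $\alpha=S\alpha'$ and $\beta=S\beta'$ for a nonnegative matrix $S$ with column sums one.

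\subsection{Proof of Theorem~\ref{t1}}

Write $L_m=L_{x_m*\pi}(Y)$ with $Y\sim W_0$. We first remove the dependence between the $L_m$, and then change their marginal laws.

\textbf{Phase 1:} By \eqref{eq:L}, each $L_m$ is nondecreasing in $Y$. The events $A_m(t)=\{w_mL_m\le t\}$ therefore have nonincreasing indicators, and the Harris inequality gives
\begin{equation}\label{eq:harris}
W_0\Big(\bigcap_mA_m(t)\Big)\ge\prod_mW_0(A_m(t)).
\end{equation}
Let $\tilde L_1,\dots,\tilde L_M$ be independent, with $\tilde L_m$ distributed as $L_m$. Taking complements and integrating over $t\ge 0$, we get
\begin{equation}\label{eq:ph1}
\E\max_mw_mL_m\le\E\max_mw_m\tilde L_m .
\end{equation}

\textbf{Phase 2:} Replace the $\tilde L_m$, one at a time, by the independent variables $\xi_m$ that define $\mathcal E(P\pi)$. At each step the expected maximum has the form $\E\varphi(\tilde L_m)$ with $\varphi(t)=\E\max(w_mt,U)$, where $U$ is the maximum of the other $M-1$ terms. This function is convex and Lipschitz. Lemma~\ref{l:convex}(b) in Appendix~\ref{appA} gives
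\begin{equation}\label{eq:ph2}
\E\max_mw_m\tilde L_m\le\E\max_mw_m\xi_m .
\end{equation}
Together with \eqref{eq:Pe}, this proves the bound.

\textbf{Equality:} For full pulses with disjoint responses, the $L_m$ are independent and distributed as the $\xi_m$, so equality holds.

Suppose that some $x_m$ is not a full pulse, and replace $\tilde L_m$ last in Phase 2. Then $U=\max_{m'\ne m}w_{m'}\xi_{m'}$ is unbounded. The right derivative of $\varphi$ is $w_m\mathbb P(U\le w_mt)$, which is smaller than $w_m$ and tends to $w_m$. Thus $\varphi$ is not affine on $[e^{-P},\infty)$, and \eqref{eq:ph2} is strict by Lemma~\ref{l:convex}(b).

Finally, suppose that two responses, say those of $x_1$ and $x_2$, are both positive in slot $i$. Fix $t>1$, so that every $A_m(t)$ contains $y=0$. For $m=1,2$, the function $f_m(k)=W_0(A_m(t)\mid Y_i=k)$ is nonincreasing, positive at $0$ and zero for large $k$. If $Y_i'$ is an independent copy of $Y_i$, then
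\[
2\operatorname{Cov}(f_1(Y_i),f_2(Y_i))=\E\big[(f_1(Y_i)-f_1(Y_i'))(f_2(Y_i)-f_2(Y_i'))\big]>0 .
\]
The Harris inequality in the other coordinates now gives
\[
W_0(A_1(t)\cap A_2(t))\ge\E[f_1(Y_i)f_2(Y_i)]>W_0(A_1(t))\,W_0(A_2(t)).
\]
Applying it again to $A_1\cap A_2,A_3,\dots,A_M$ shows that \eqref{eq:harris} is strict for all $t>1$. Hence \eqref{eq:ph1} is strict. \hfill$\square$

\subsection{Proof of Theorem~\ref{t2}}\label{sec:pf2}

For a code $(x_1,x_2)$, write
\[
\lambda=x_1*\pi,\quad\mu=x_2*\pi,\quad\alpha_i=d+\lambda_i,\quad\beta_i=d+\mu_i,\quad a_i=\log\frac{\alpha_i}{\beta_i},
\]
and let $p=W_\lambda$ and $q=W_\mu$. The log-likelihood ratio and the decision region of message $1$ are
\[
\ell(y)=\sum_ia_iy_i-|\lambda|+|\mu|,\qquad D=\{\ell\ge0\}.
\]
We work with
\[
R=2\Pe=p(D^c)+q(D)=\sum_y\min(p(y),q(y)).
\]
Let $\Delta=\{z\in[0,\infty)^N:|z|\le1\}$. Its vertices are $0,e_0,\dots,e_{N-1}$.

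Suppose that the theorem is false. Then for each $C=1,2,\dots$ there are $P$ and $d$ satisfying \eqref{eq:log} and an optimal code that violates one of the three assertions. For (b) this means an optimal code that is not on/off, since all on/off codes have the same error probability. We suppress the index $C$ and pass to subsequences freely. We may assume that the same assertion always fails, and that
\[
P/d\to\rho\in[0,\infty],\qquad T:=P^2/d\to T_*\in[0,\infty],\qquad x_m/P\to z_m\in\Delta .
\]
Condition \eqref{eq:log} reads $d\ge Ce^{-P/C}$, so $d\to\infty$ along any subsequence on which $P$ is bounded. It follows that $d\to\infty$ if $\rho<\infty$, and that $P\to\infty$ if $\rho=\infty$. In the latter case we also have
\begin{equation}\label{eq:H}
H:=\log(1+P/d)\le\log(1+P)+P/C=o(P).
\end{equation}
We prove two claims.
\begin{itemize}
\item If $\rho=\infty$, the code is eventually an on/off code.
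\item If $\rho<\infty$, then $z_1$ and $z_2$ are distinct vertices of $\Delta$, and eventually $x_m=Pz_m$. If $\rho=0$, the pair $(z_1,z_2)$ also maximizes $\|(z_1-z_2)*\pi\|$ over $\Delta^2$.
\end{itemize}
A failure of (b) forces $\rho=\infty$, and a failure of (c) forces $\rho=0$. So the claims give a contradiction whichever assertion fails.

\medskip
\noindent\textbf{Case 1: $\rho=\infty$.}

\emph{Step 1: the limit of the codes.} For an on/off code and any fixed $s\in(0,1)$,
\[
R\le\sum_yp(y)^sq(y)^{1-s}\le\exp\big(-sP+n(P+d)^sd^{1-s}\big)=e^{-(s-o(1))P}.
\]
Since $s$ is arbitrary, on/off codes, and hence optimal codes, satisfy
\begin{equation}\label{eq:ook}
R\le e^{-(1-o(1))P}.
\end{equation}
On the other hand, suppose that $\min(\lambda_i,\mu_i)\ge cP$ for some $i$ and a fixed $c>0$. The single output $y=ke_i$ with $k=\lfloor cP\rfloor$ gives
\begin{equation}\label{eq:overlap}
R\ge e^{-P-nd}\,\frac{k^k}{k!}=e^{-(1-c+o(1))P}.
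\end{equation}
This contradicts \eqref{eq:ook}. Therefore
\[
0=\langle z_1*\pi,z_2*\pi\rangle=\sum_{j,j'}z_{1j}z_{2j'}\,r(j-j').
\]
By \eqref{eq:short}, one of $z_1,z_2$ is zero, say $z_2=0$. The output $y=0$ gives $R\ge\exp(-\max(|x_1|,|x_2|)-nd)$, so $|z_1|=1$.

\emph{Step 2: the second codeword is exactly zero.} Let $b=|x_2|=o(P)$, and suppose that $b>0$ along a subsequence. Let $\pi_{\min}$ be the smallest positive channel coefficient, and put $c=\pi_{\min}/(2N)$. By \eqref{eq:short}, the responses to the largest entry of $x_1$ and to the largest entry of $x_2$ share a slot $i$. Eventually $\lambda_i\ge cP$ and $\mu_i\ge cb$. Consequently,
\[
h:=a_i\to\infty,\qquad\alpha_j\le2P,\qquad\beta_j\le d+b\le\beta_i/c\quad\text{for all }j .
\]
Put $D'=\{y:y+e_i\in D\}=\{\ell\ge-h\}$ and $B=2n/c$. We show that eventually
\begin{equation}\label{eq:ratio}
q(D')\ge\frac Bn\,q(D).
\end{equation}
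It suffices to cover $D$ by $n$ sets, each of which has an injection $y\mapsto y'$ into $D'$ with $q(y')\ge Bq(y)$.

The first set is $D_*=\{y\in D:y_i\ge B\beta_i\}$. On it we take $y'=y-e_i$. Then $y'\in D'$ and $q(y')/q(y)=y_i/\beta_i\ge B$.

Every $y\in D$ satisfies $\sum_ja_jy_j\ge|\lambda|-|\mu|\ge P/2$. So the rest of $D$ is covered by the sets
\[
D_j=\{y\in D\setminus D_*:\ a_jy_j\ge P/(2n)\}.
\]
The set $D_i$ is eventually empty, because $hB\beta_i\le2BPhe^{-h}=o(P)$. Let $j\ne i$ with $D_j$ nonempty, so that $a_j>0$. Define the integer $k\ge0$ by $kh<a_j\le(k+1)h$, and take
\[
y'=y-e_j+ke_i\qquad(y\in D_j).
\]
This map is injective, $\ell(y')\ge kh-a_j\ge-h$, and
\[
\frac{q(y')}{q(y)}=\frac{y_j}{\beta_j}\cdot\frac{\beta_i^k\,y_i!}{(y_i+k)!},\qquad y_j\ge\frac{P}{2n(k+1)h}.
\]
If $k=0$, the ratio is at least $cP/(2nh\beta_i)\ge ce^h/(4nh)$, which tends to infinity. If $k\ge1$, we use $y_i<B\beta_i$ and $k<a_j/h\le H/h$ to get
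\[
\frac{y_i+k}{\alpha_i}\le\frac\varepsilon h,\qquad\text{where }\varepsilon=Bhe^{-h}+\frac{H}{cP}.
\]
By \eqref{eq:H}, $\varepsilon\to0$. Also $\beta_j=\alpha_je^{-a_j}\le2Pe^{-kh}$ and $\beta_ie^h=\alpha_i$. Once $h/\varepsilon\ge2$, we obtain
\[
\frac{q(y')}{q(y)}\ge\frac{1}{4n(k+1)h}\Big(\frac{\alpha_i}{y_i+k}\Big)^k\ge\frac{(h/\varepsilon)^{k-1}}{4n(k+1)\varepsilon}\ge\frac1{8n\varepsilon}.
\]
Both lower bounds are uniform in $y$ and $j$ and eventually exceed $B$. This proves \eqref{eq:ratio}.

Now keep $D$ fixed and scale $x_2$. By \eqref{eq:deriv} in Appendix~\ref{appB} and \eqref{eq:ratio},
\[
\frac{\partial}{\partial t}W_{t\mu}(D)\Big|_{t=1}=\sum_j\mu_j\big[q(Y+e_j\in D)-q(D)\big]\ge cb\,q(D')-b\,q(D)\ge b\,q(D)>0 .
\]
The last inequality holds because $D$ is nonempty and $q$ has full support. Slightly shrinking $x_2$ thus lowers the error probability, which contradicts optimality. Hence eventually $x_2=0$.

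\emph{Step 3: the first codeword.} With $x_2=0$ we have $\Pe=1-\frac12\E_0\max(L_\lambda,1)$. The function $\max(t,1)$ is not affine on $[e^{-P},\infty)$. By Lemma~\ref{l:convex}(b), optimality forces $x_1$ to be a full pulse.

\medskip
In the other two cases we verify the hypotheses of Lemma~\ref{l:vertex} in Appendix~\ref{appB}. The function $\Psi_\rho$ and the gradients $G^1,G^2$ are defined there.

\medskip
\noindent\textbf{Case 2: $\rho<\infty$ and $T_*=\infty$.}

\emph{Step 1: the limit of the codes.} We use Chernoff's change of measure \cite{Che}. For any code, let $s\in(0,1)$ maximize the concave function
\[
\psi(s)=\sum_i\big[s\alpha_i+(1-s)\beta_i-\alpha_i^s\beta_i^{1-s}\big]=T\,\Psi_{P/d}(s,\lambda/P,\mu/P),
\]
which vanishes at $0$ and $1$. Let $\nu$ be the product Poisson law with means $\gamma_i=\alpha_i^s\beta_i^{1-s}\in[d,d+P]$. Then
\begin{equation}\label{eq:tilt}
p=e^{-\psi(s)+(1-s)\ell}\,\nu,\qquad q=e^{-\psi(s)-s\ell}\,\nu .
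\end{equation}
Under $\nu$, the variable $\ell$ has mean $-\psi'(s)=0$ and variance
\[
V=\sum_i\gamma_ia_i^2\le n(d+P)(P/d)^2=O(T).
\]
By \eqref{eq:tilt} and Jensen's inequality,
\[
e^{-\psi(s)}\ge R\ge e^{-\psi(s)}\,\E_\nu e^{-|\ell|}\ge e^{-\psi(s)-\sqrt V}.
\]
Thus $-T^{-1}\log R=\Psi_{P/d}(s,\lambda/P,\mu/P)+o(1)$, uniformly over codes. For our optimal codes we may assume $s\to s_*$. Comparing them with the codes $(Pz_1',Pz_2')$ for fixed $z_1',z_2'\in\Delta$ shows that $(s_*,z_1,z_2)$ maximizes $\Psi_\rho(s',z_1'*\pi,z_2'*\pi)$ over $[0,1]\times\Delta^2$. In particular $z_1\ne z_2$, so eventually $V>0$.

\emph{Step 2: the gradients.} We show that, given an error, the mean output is close to $\gamma$. This is a form of the Gibbs conditioning principle \cite{Csi}.

Since $\gamma_i\ge d\to\infty$, the variable $\ell/\sqrt V$ is asymptotically standard normal under $\nu$. So each of the events $\{0\le\ell\le\sqrt V\}$ and $\{-\sqrt V\le\ell<0\}$ eventually has $\nu$-probability at least $1/4$. By \eqref{eq:tilt}, both $q(\cdot\mid D)$ and $p(\cdot\mid D^c)$ have density at most $4e^{\sqrt V}$ with respect to $\nu$.

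Let $\tilde\E$ be the expectation under either conditional law. Put $\theta=T^{1/4}/\sqrt d$, which tends to zero because $T=O(d)$. Jensen's inequality gives
\[
\pm\theta\,\tilde\E[Y_i-\gamma_i]\le\log\tilde\E e^{\pm\theta(Y_i-\gamma_i)}\le\log4+\sqrt V+\gamma_i\theta^2=O(\sqrt T).
\]
Therefore $\tilde\E Y_i-\gamma_i=O(PT^{-1/4})=o(P)$. By \eqref{eq:G},
\begin{align*}
\frac{sd}{P\,p(D^c)}\,G^1_i&=\frac{sd}{P}\Big(1-\frac{\gamma_i}{\alpha_i}\Big)+o(1),\\
\frac{(1-s)d}{P\,q(D)}\,G^2_i&=\frac{(1-s)d}{P}\Big(1-\frac{\gamma_i}{\beta_i}\Big)+o(1).
\end{align*}
The main terms on the right are the derivatives of $\Psi_{P/d}(s,f,g)$ with respect to $f_i$ and $g_i$ at $(f,g)=(\lambda/P,\mu/P)$. They converge to the corresponding derivatives of $\Psi_\rho$ at $(s_*,z_1*\pi,z_2*\pi)$. Lemma~\ref{l:vertex} now gives the second claim.

\medskip
\noindent\textbf{Case 3: $\rho<\infty$ and $T_*<\infty$.}

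Here $\rho=\lim\sqrt{T/d}=0$. Consider any sequence of codes, optimal or not, for which $(\lambda-\mu)/P$ tends to a vector $v$. For $\tau\in[0,1]$, let $Y$ have the product Poisson law with means $\gamma_i=\tau\alpha_i+(1-\tau)\beta_i$. Set
\[
Z_i=\frac{Y_i-\gamma_i}{\sqrt{\gamma_i}},\qquad\Gamma_i(\tau)=\sqrt{d/\gamma_i}\;\E[Z_i\mathbf 1_D(Y)].
\]
Then $|\Gamma_i(\tau)|\le1$. Since $1-R=p(D)-q(D)$, identity \eqref{eq:deriv} gives
\begin{equation}\label{eq:path}
\frac{1-R}{\sqrt T}=\int_0^1\Big\langle\frac{\lambda-\mu}{P},\Gamma(\tau)\Big\rangle\,\mathrm d\tau .
\end{equation}
Write $\ell=\sum_ia_i\sqrt{\gamma_i}\,Z_i+\E\ell$. Expanding the logarithm in $a_i$ to second order and using $P/d\to0$, we find
\[
\frac{a_i\sqrt{\gamma_i}}{\sqrt T}\to v_i,\qquad\E\ell=T\big((\tau-\tfrac12)\|v\|^2+o(1)\big).
\]
The vector $Z$ is bounded in $L^2$ and converges in law to a standard Gaussian vector $Z^*$. Let $\Phi'$ be the standard normal density. For $v\ne0$ it follows that
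\begin{equation}\label{eq:Gamma}
\Gamma(\tau)\to\E\Big[Z^*\,\mathbf 1\big\{\langle v,Z^*\rangle\ge\sqrt{T_*}\,(\tfrac12-\tau)\|v\|^2\big\}\Big]=\frac{v}{\|v\|}\,\Phi'\big(\sqrt{T_*}\,(\tau-\tfrac12)\|v\|\big).
\end{equation}
Dominated convergence in \eqref{eq:path} gives
\[
\frac{1-R}{\sqrt T}\to\int_{-\|v\|/2}^{\|v\|/2}\Phi'(\sqrt{T_*}\,t)\,\mathrm dt .
\]
This also holds for $v=0$, because $\Gamma$ is bounded. The limit is strictly increasing in $\|v\|$, including when $T_*=0$.

For the optimal codes, $v=(z_1-z_2)*\pi$ therefore has the largest possible norm. Equivalently, $(\frac12,z_1,z_2)$ is a maximizer for $\Psi_0$. By \eqref{eq:Gamma}, the vectors $\sqrt d\,G^1=\Gamma(1)$ and $\sqrt d\,G^2=-\Gamma(0)$ converge to positive multiples of $\nabla_f\Psi_0=v/4$ and $\nabla_g\Psi_0=-v/4$. Lemma~\ref{l:vertex} again gives the second claim. \hfill$\square$

\subsection{Proof of Theorem~\ref{t3}}

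The bounds \eqref{eq:ook} and \eqref{eq:overlap} use only $P\to\infty$ and $d=o(P)$. They show that every two-pulse code is eventually worse than an on/off code. It remains to compare the stated code with $(x_1,0)$.

We have $\lambda=P(0.1,0.8,0.1,0,0)$ and $\mu=d(0,0,1,8,1)$. With $p=W_\lambda$, $q=W_\mu$ and $q_0=W_0$, we must show that
\[
\sum_y\big[\min(p(y),q(y))-\min(p(y),q_0(y))\big]<0 .
\]
Note that $e^{-P}=2d/P$. We group the outputs by $|y|$, for large $P$.
\begin{itemize}
\item At $y=0$ both minima equal $p(0)$, so the contribution is zero.
\item For $|y|=1$, we have $p(e_1)\sim1.6d$, $p(e_0)=p(e_2)\sim0.2d$ and $p(e_3)=p(e_4)=o(d)$. Both $q(e_i)$ and $q_0(e_i)$ are at least $(1-o(1))d$. So only $e_1$ contributes, and it gives $de^{-15d}-de^{-5d}=-(10+o(1))d^2$.
\item If $|y|=2$ and $y_3=y_4=0$, then $p(y)$ has order $Pd$, while $q(y)$ and $q_0(y)$ have order $d^2$. These outputs contribute $e^{-15d}(4d)^2/2-e^{-5d}(3d)^2/2=(3.5+o(1))d^2$.
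\item The other outputs with $|y|=2$ contribute at most their total $p$-probability, which is $e^{-P-5d}\big(2d(P+3d)+2d^2\big)=(4+o(1))d^2$.
\item The outputs with $|y|\ge3$ contribute at most their total $q$-probability, which is $O(d^3)$.
\end{itemize}
The sum is at most $(-2.5+o(1))d^2$, which is eventually negative. \hfill$\square$

\subsection{Proof of Theorem~\ref{t4}}

For $0\le\theta\le1$, routing with $S=\theta I$ and $c_i=(1-\theta)d$ turns the output of a code $(x_1,x_2)$ into that of $(\theta x_1,\theta x_2)$. So scaling up both codewords does not increase $\Pe$. It therefore suffices to show that any code is no better than some $(P_1e_0,P_2e_{N-1})$ with $P_1,P_2\le P$.

\emph{The case $N=2$.} Subtract from both codewords their coordinatewise minimum $x'$. This does not increase $\Pe$, since routing with $S=I$ and $c=x'*\pi$ restores the original outputs. The codewords now have disjoint supports. If both are nonzero, they have the required form after relabeling. If one is zero, Lemma~\ref{l:convex}(b) with $\varphi(t)=\max(t,1)$ lets us replace the other by $Pe_0$.

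\emph{The symmetric log-concave case.} Let $P_m=|x_m|$. Let $\alpha,\beta$ be the mean output vectors of $(x_1,x_2)$, and let $\alpha',\beta'$ be those of $(P_1e_0,P_2e_{N-1})$. By Blackwell's theorem and routing, it suffices to prove \eqref{eq:Bl}. Fix $t\ge1$ and define
\[
J(k)=\sum_{i\in\mathbb Z}\big(P_1\pi_i-tP_2\pi_{i-k}-(t-1)d\big)^+ .
\]
The function $J$ is even because $\pi$ is symmetric. We claim that it is nondecreasing for $k\ge0$.

Let $[l,l']\subseteq[0,K-1]$ be a maximal interval of indices on which the summand is positive. We show that
\begin{equation}\label{eq:run}
\pi_{l-1-k}\le\pi_{l'-k}.
\end{equation}
We may assume that the left side is positive. Then $0\le l-1-k<l'-k\le K-1$, and log-concavity gives $\pi_{l-1}/\pi_{l-1-k}\ge\pi_{l'}/\pi_{l'-k}$. With $\omega=P_1\pi_{l'}/\pi_{l'-k}-tP_2$, we have
\[
\pi_{l'-k}\,\omega>(t-1)d\ge P_1\pi_{l-1}-tP_2\pi_{l-1-k}\ge\pi_{l-1-k}\,\omega .
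\]
The first inequality shows that $\omega>0$, and \eqref{eq:run} follows. By \eqref{eq:run}, replacing $k$ by $k+1$ does not increase $\sum_{i=l}^{l'}\pi_{i-k}$. Summing over the maximal intervals gives $J(k+1)\ge J(k)$, as claimed.

The left side of \eqref{eq:Bl} is convex in $(x_1,x_2)$. This pair is a convex combination of the pairs $(P_1e_j,P_2e_{j'})$, and at such a pair the left side equals $J(j'-j)\le J(N-1)$. The right side equals $J(N-1)$. This proves \eqref{eq:Bl} for $t\ge1$. For $t<1$, use the identity
\[
\sum_i(\alpha_i-t\beta_i)^+=|\alpha|-t|\beta|+t\sum_i(\beta_i-t^{-1}\alpha_i)^+
\]
and apply the same argument with the codewords exchanged. The resulting change of sign of the lag does not matter, because $J$ is even. \hfill$\square$

\subsection{Proof of Theorem~\ref{t5}}

The $k$ largest entries of an admissible codeword sum to at most $\min(kA,P)$. This is the corresponding sum for $\kappa$ padded with zeros. So each codeword equals $S\kappa$ for some doubly substochastic $S$. The two phases in the proof of Theorem~\ref{t1}, with Lemma~\ref{l:convex}(a) in place of Lemma~\ref{l:convex}(b), give $\Pe\ge\mathcal E(\kappa)$. Disjoint copies of $\kappa$ have independent likelihood ratios under $W_0$, so they attain this bound. \hfill$\square$

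\section{Conclusion}

Under a total-power constraint, full pulses with disjoint responses are the only optimal codes whenever they fit in the block, for any number of messages and any positive prior. For one equiprobable bit in a shorter block, the optimum is one of $N$ explicit codes once $P\ge C\log(C/d)$. Below this threshold an intermediate amplitude can be necessary. We have not determined the optimal code there, apart from the reduction in Theorem~\ref{t4}. That range, an explicit value of $C$, and short blocks with three or more messages remain open.

\appendices

\section{A Comparison Lemma}\label{appA}

The observation that $x*\pi$ is a mixture of shifts of one pulse response is used in \cite{AG}. The following lemma combines it with routing to compare likelihood ratios.

\begin{lemma}\label{l:convex}
Let $\varphi:[0,\infty)\to\mathbb R$ be convex and Lipschitz.
\begin{enumerate}
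\item[(a)] If $\kappa\in[0,\infty)^n$ and $\lambda=S\kappa$ with $S$ doubly substochastic, then $\E_0\varphi(L_\lambda)\le\E_0\varphi(L_\kappa)$.
\item[(b)] The same inequality holds for $\kappa=Pe_0*\pi$ and $\lambda=x*\pi$ with $|x|\le P$. It is strict if $x$ is not a full pulse and $\varphi$ is not affine on $[e^{-P},\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Routing with $S$ and $c_i=d(1-\sum_jS_{ij})$ defines a Markov kernel $Q$ that maps $W_0$ to $W_0$ and $W_\kappa$ to $W_\lambda$. Let $Y\sim W_0$, and let $Y'$ be the result of applying $Q$ to $Y$. Then $Y'\sim W_0$ and
\[
\E[L_\kappa(Y)\mid Y'=y']=\frac{\sum_yW_\kappa(y)Q(y'|y)}{W_0(y')}=L_\lambda(y').
\]
The conditional Jensen inequality proves (a).

(b) Take $S=\sum_{j=0}^{N-1}(x_j/P)\sigma^j$, where $\sigma$ is the cyclic shift of the $n$ slots. This matrix is doubly substochastic and $S\kappa=\lambda$, so (a) applies.

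For strictness, choose an integer $k$ so large that $\varphi$ is not affine on the interval
\[
I=\big[e^{-P},\,e^{-P}(1+P\pi_0/d)^k\big].
\]
Equality in Jensen's inequality requires $\varphi$ to be affine on the convex hull of the support. So it suffices to find $y'$ such that, given $Y'=y'$, the variable $L_\kappa(Y)$ takes both endpoints of $I$ with positive probability.

If $|x|<P$, particles can be deleted, and $y'=0$ can arise from both $y=0$ and $y=ke_0$. Otherwise $x$ has two positive entries, at positions $j<j'$. Then $y'=ke_j$ can arise from $y=ke_0$ through shifts by $j$, and from $y=ke_{n+j-j'}$ through shifts by $j'$. Since $K\le n+j-j'\le n-1$, the latter output has $L_\kappa(y)=e^{-P}$.
\end{proof}

\section{First-Order Conditions for an Optimal Code}\label{appB}

We use the notation of Section~\ref{sec:pf2}. Differentiating the Poisson probabilities gives, for any fixed set $E$ of outputs,
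\begin{equation}\label{eq:deriv}
\frac{\partial W_\mu(E)}{\partial\mu_i}=W_\mu(Y+e_i\in E)-W_\mu(E)=\E_\mu\Big[\Big(\frac{Y_i}{d+\mu_i}-1\Big)\mathbf 1_E(Y)\Big].
\end{equation}
As in \cite[Appendix B]{AG}, we perturb an optimal code while keeping its decoder fixed. With $D$ fixed, $x_1$ minimizes $W_{x*\pi}(D^c)$ and $x_2$ minimizes $W_{x*\pi}(D)$ over the convex set $P\Delta$. Hence $x_m/P$ maximizes the linear function $z\mapsto\langle G^m,z*\pi\rangle$ over $\Delta$, where
\begin{equation}\label{eq:G}
G^1_i=\E_\lambda\Big[\Big(1-\frac{Y_i}{\alpha_i}\Big)\mathbf 1_{D^c}(Y)\Big],\qquad G^2_i=\E_\mu\Big[\Big(1-\frac{Y_i}{\beta_i}\Big)\mathbf 1_D(Y)\Big].
\end{equation}

For $s\in[0,1]$ and $f,g\in[0,1]^n$, define
\begin{align*}
\Psi_\rho(s,f,g)&=\frac1{\rho^2}\sum_i\Big[1+\rho sf_i+\rho(1-s)g_i-(1+\rho f_i)^s(1+\rho g_i)^{1-s}\Big]\qquad(\rho>0),\\
\Psi_0(s,f,g)&=\tfrac12s(1-s)\|f-g\|^2 .
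\end{align*}
Each bracket is analytic, with expansion $\frac12\rho^2s(1-s)(f_i-g_i)^2+O(\rho^3)$. So $\Psi$ and its derivatives are jointly continuous in $(\rho,s,f,g)$, including at $\rho=0$. The function $\Psi_\rho$ is positive exactly when $0<s<1$ and $f\ne g$. For $0<s<1$, it is strictly convex in $f$ for fixed $g$, and in $g$ for fixed $f$.

\begin{lemma}\label{l:vertex}
Let $0\le\rho<\infty$, and let $(s_*,z_1,z_2)$ maximize $\Psi_\rho(s,z_1'*\pi,z_2'*\pi)$ over $(s,z_1',z_2')\in[0,1]\times\Delta^2$. Consider a sequence of optimal codes with $x_m/P\to z_m$. Suppose that suitable positive multiples of $G^1$ and $G^2$ converge to $\nabla_f\Psi_\rho$ and $\nabla_g\Psi_\rho$, evaluated at $(s_*,z_1*\pi,z_2*\pi)$. Then $z_1$ and $z_2$ are distinct vertices of $\Delta$, and eventually $x_m=Pz_m$ for $m=1,2$. If $\rho=0$, the pair $(z_1,z_2)$ also maximizes $\|(z_1'-z_2')*\pi\|$ over $\Delta^2$.
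\end{lemma}

\begin{proof}
The maximum is positive, so $0<s_*<1$ and $z_1\ne z_2$. Convolution with $\pi$ is injective. For $z\in\Delta\setminus\{z_1\}$, strict convexity therefore gives
\[
\big\langle\nabla_f\Psi_\rho,(z-z_1)*\pi\big\rangle<\Psi_\rho(s_*,z*\pi,z_2*\pi)-\Psi_\rho(s_*,z_1*\pi,z_2*\pi)\le0 .
\]
Thus $z_1$ is the unique maximizer of a linear function on $\Delta$, and so it is a vertex. There are finitely many other vertices $z$, so eventually $\langle G^1,(z-z_1)*\pi\rangle<0$ for all of them. Then $z_1$ is the unique maximizer of $\langle G^1,z*\pi\rangle$ over $\Delta$. Since $x_1/P$ is a maximizer, $x_1=Pz_1$. The same argument applies to $x_2$. The last assertion follows from the formula for $\Psi_0$.
\end{proof}

\end{document}
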